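\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}_{\mu g}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}

\title[ProxiCBO Without Drift Domination]{ProxiCBO Without Drift Domination:
Global Convergence for Proximal Forces of Any Strength}
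\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
ProxiCBO minimizes a non-convex composite objective with particles that feel a
consensus force and a proximal-gradient force. Its known convergence theorem
requires the first force to dominate the second, and a number of particles that
is doubly exponential in the dimension. We remove the domination condition.
Stability is needed only at the minimizer and at infinity. Under mild regularity
this allows every ratio of the two forces, as long as each noise is controlled
by its own drift. Under the earlier hypotheses, our proof gives a singly
exponential particle count. If the minimizer is an isolated stationary point,
the accuracy persists for a time exponential in the number of particles. Under
quadratic growth, a strong proximal force gives exact convergence at a fixed
temperature, and $O(\log(1/\delta))$ particles reach accuracy $\delta$, which is
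the optimal order.
\end{abstract}
\maketitle

\section{Introduction}
We study a particle method for the composite problem
\begin{equation}\label{obj}
\min_{v\in\R^d}\{\CE(v):=f(v)+g(v)\},
\end{equation}
in which $f$ has an $L_f$-Lipschitz gradient and $g:\R^d\to\R$ is convex. A
typical instance pairs the misfit of a nonlinear measurement model with an
$\ell_1$ or total variation penalty. Such objectives often have many local
minimizers, and each of them can trap a proximal gradient iteration.

Zhang, Ma, Kitichotkul, Rapp and Boufounos~\cite{Z} introduced \emph{ProxiCBO}
for~\eqref{obj}. It combines the drift of consensus-based optimization (CBO), of
strength $\lambda_1$, with a proximal-gradient drift of strength $\lambda_2$ and
step $\mu$. The two drifts carry noises of intensities $\sigma_1$ and
$\sigma_2$. Their main theorem~\cite[Theorem~3.1]{Z} says that a large swarm
comes close to the global minimizer at some moment of a finite time interval,
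provided that
\begin{equation}\label{old}
\chi:=2\lambda_1-\sigma_1^2-\lambda_2\big(2L_f+\tfrac1\mu\big)
-\sigma_2^2\big(2L_f+\tfrac1\mu\big)^2>0 .
\end{equation}

Condition~\eqref{old} makes the proximal force a perturbation of the consensus
force. It is relaxed in~\cite[Proposition~3.2]{Z} for strongly convex $f$, and
\cite[Remark~1]{Z} attributes the restriction on $\lambda_2$ to non-convexity.
There is a real obstacle here. For large $\lambda_2$, the total drift can have
stable equilibria near the local minimizers even when the consensus point is
exactly right, and then the mean square error need not decrease. We show that
the swarm nevertheless converges, because the consensus noise empties these
traps.

\subsection{Contributions}
All results concern the unmodified particle system of~\cite{Z}.
\begin{itemize}
\item Theorem~\ref{main} replaces~\eqref{old} by a condition at the minimizer
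and at infinity. For a broad class of non-convex problems, this imposes no
relation between $\lambda_1$ and $\lambda_2$ (Proposition~\ref{decouple}). When
the Hessian of $f$ at the minimizer is positive semidefinite, the resulting
threshold $\sigma_1^2=2\lambda_1$ is sharp (Proposition~\ref{sharp}).
\item Theorem~\ref{main} contains~\cite[Theorem~3.1]{Z}. In that setting it
halves the time horizon, lowers the particle count from doubly to singly
exponential, and holds with one swarm size for all large inverse temperatures.
\item If the minimizer is an isolated stationary point, initial mass anywhere in
its basin of attraction suffices, and $N$ particles stay accurate for a time
$e^{cN}$ (Theorem~\ref{persist}).
\item With a strong proximal force and a local growth condition, a finite swarm
at a fixed temperature converges to the exact minimizer. The failure probability
is exponentially small in $N$, with an exponent of optimal order
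(Theorem~\ref{exact}).
\end{itemize}

\subsection{Related Work}
On the side of models, CBO goes back to~\cite{PTTM,CCTT} and its anisotropic
noise to~\cite{CJLZ}. Riedl~\cite{R} added a gradient drift and proved
mean-field convergence under a domination condition analogous to~\eqref{old}.
That paper and~\cite{Z} are the closest to ours.

On the side of analysis, finite-swarm guarantees are usually obtained by
combining the mean-field argument of~\cite{FKR} with propagation of
chaos~\cite{GHV}, as in~\cite{BRV,Z}. For standard CBO, the requirement of
initial mass at the minimizer is removed at the mean-field level in~\cite{FS}.
Long-time results are available for small noise~\cite{GHKV} and for modified
dynamics~\cite{BDP,CLS,FHKM}. A direct finite-swarm analysis under a hitting
assumption is given in~\cite{BFMR}. These results on long times and finite
swarms concern dynamics without a competing gradient force.

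Several of our tools have earlier sources. Lemma~\ref{laplace} is a form of the
quantitative Laplace principle of~\cite{FKR}; see~\cite{BFMR} for a finite-swarm
version. Proposition~\ref{mass} adapts the bump function argument
of~\cite{FKR,R} to moving cubes and finitely many particles. The concave change
of scale in Proposition~\ref{lyap} is a classical device for recurrence and
stability of diffusions~\cite{K}. The metric $I-\mu\nabla^2f$ in
Lemma~\ref{local} comes from the theory of the forward--backward
envelope~\cite{PSB}. The link between derivatives of proximal maps and
second-order expansions is developed in~\cite{PR}.

\subsection{Organization}
Section~\ref{sec:method} recalls the dynamics. Section~\ref{sec:theory} states
the results and their ingredients, and proves the main theorem. The appendix
contains the remaining proofs.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, and $|v|_Q^2=\langle Qv,v\rangle$ for
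a symmetric positive definite matrix $Q$. The closed cube with center $y$ and
half-side $r$ is $B_r^\infty(y)$. The integral of a function $h$ against a
measure $\rho$ is $\rho(h)$, and $\CW_2$ is the Wasserstein distance. We fix a
smooth nondecreasing function $\zeta$ equal to $0$ on $[0,1]$ and to $1$ on
$[2,\infty)$. After a translation, the global minimizer $v^*$ satisfies
\[
v^*=0,\qquad \CE(v^*)=0 .
\]
This normalization is used throughout.

\section{Methodology}\label{sec:method}
\subsection{Continuous-time Dynamics}
Let $\lambda_1,\lambda_2,\sigma_1,\sigma_2,\mu,\alpha>0$, and put
\[
P(v)=\prox\big(v-\mu\nabla f(v)\big),\qquad G(v)=\frac{v-P(v)}{\mu}.
\]
The proximal map is firmly nonexpansive, so $G$ is Lipschitz with constant
$K:=2L_f+1/\mu$. Moreover,
\begin{equation}\label{subgrad}
G(0)=0,\qquad G(v)-\nabla f(v)\in\partial g(P(v)).
\end{equation}
The particles $V^1,\dots,V^N$ start independently with law $\rho_0$ and solve
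\begin{equation}\label{dyn}
\begin{aligned}
dV^i_t={}&-\lambda_1(V^i_t-m_t)\,dt-\lambda_2G(V^i_t)\,dt\\
&+\sigma_1\diag(V^i_t-m_t)\,dB^{i,1}_t+\sigma_2\diag(G(V^i_t))\,dB^{i,2}_t .
\end{aligned}
\end{equation}
The $B^{i,j}$ are independent Brownian motions for a filtration $(\CF_t)$. The
empirical measure and the consensus point are
\[
\hr_t=\frac1N\sum_{i=1}^N\delta_{V^i_t},\qquad
m_t=\frac{\hr_t(v\,e^{-\alpha\CE})}{\hr_t(e^{-\alpha\CE})}.
\]
Since $\CE$ is locally Lipschitz and $|m_t|\le\max_i|V^i_t|$, the coefficients
are locally Lipschitz with linear growth. Thus~\eqref{dyn} has a unique global
strong solution. We measure the error by
\[
W_t:=\CW_2^2(\hr_t,\delta_{v^*})=\frac1N\sum_{i=1}^N|V_t^i|^2 .
\]

\subsection{The Generator of One Particle}\label{sec:gen}
For $m\in\R^d$, let $a_k=\sigma_1^2(v_k-m_k)^2+\sigma_2^2G_k(v)^2$ and
\[
\CL_mh=-\langle\lambda_1(v-m)+\lambda_2G(v),\nabla h\rangle
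+\frac12\sum_ka_k\partial_{kk}h,\qquad
\Gamma_mh=\sum_ka_k(\partial_kh)^2 .
\]
The noise is degenerate, but not in the direction $v-m$. Indeed, by
Cauchy--Schwarz,
\begin{equation}\label{elliptic}
\Gamma_mh\ge\frac{\sigma_1^2}{d}\langle v-m,\nabla h\rangle^2 .
\end{equation}

Distinct particles are dependent, but their covariation is zero. It\^o's formula
therefore gives the following \emph{product principle}. Suppose that $h\ge0$ and
$(\partial_t+\CL_{m_t})h\le0$ before a stopping time. Then each $h(t,V_t^i)$,
and also $\prod_ih(t,V^i_t)$, is a nonnegative local supermartingale up to that
time. We use this in place of a mean-field limit.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Constants}
Let $M_p=\rho_0(|v|^p)$ and
$\Theta^2=\lambda_1^2/\sigma_1^2+\lambda_2^2/\sigma_2^2$. For $\eps>0$ let
\[
\Delta_\eps=\inf\{\CE(v):|v|\ge\eps/2\},
\]
which will be assumed positive. Fix $r_\eps>0$ such that $\CE\le\Delta_\eps/2$
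on $B^\infty_{r_\eps}(0)$. For $T>0$ define
\begin{align*}
\omega_\eps&=d\,(\Theta^2+6\sigma_1^2+3\sigma_2^2K^2)+6\sigma_1^2\eps^2/r_\eps^2,\\
b_{\eps,T}&=\tfrac14e^{-d-\omega_\eps T}\rho_0\big(B^\infty_{r_\eps/2}(0)\big).
\end{align*}
None of these quantities depends on $\alpha$ or $N$.

\subsection{Main Result}
\begin{assumption}\label{A1}
The gradient of $f$ is $L_f$-Lipschitz, $g:\R^d\to\R$ is convex, and
$\Delta_\eps>0$ for every $\eps>0$.
\end{assumption}

This is implied by~\cite[Assumption~1]{Z}. The next assumption concerns a single
particle whose consensus point is pinned at $v^*$. Note that
\begin{equation}\label{LQ}
\CL_0|v|_Q^2=-2\lambda_1|v|_Q^2-2\lambda_2\langle Qv,G(v)\rangle
+\sum_kQ_{kk}\big(\sigma_1^2v_k^2+\sigma_2^2G_k(v)^2\big).
\end{equation}

\begin{assumption}\label{A2}
For some symmetric positive definite $Q$,
\[
\limsup_{v\to0}\frac{\CL_0|v|_Q^2}{|v|^2}<0
\qquad\text{and}\qquad
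\limsup_{|v|\to\infty}\frac{\CL_0|v|^2}{|v|^2}<0 .
\]
\end{assumption}

Nothing is required at intermediate distances, where the traps lie.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There are constants $A_1\ge1$ and
$A_2,\kappa>0$, independent of $\rho_0,\alpha,N$, with the following property.
Suppose that $M_4<\infty$ and $v^*\in\supp\rho_0$. For $\eps,T>0$ put
\[
\tau=\inf\{t\ge0:|m_t|\ge\eps\},\qquad b=b_{\eps,T},\qquad
C_*=\frac{4(A_1M_2+\kappa A_2\eps^2T)}{\eps^2b^2}.
\]
Then, for all $\alpha>0$, $N\ge1$ and $t\ge0$,
\begin{align}
\E[W_t\ind_{\tau>t}]&\le A_1M_2e^{-\kappa t}+A_2\eps^2,\label{main1}\\
\P(\tau\le T)&\le e^{-bN}+C_*e^{-\alpha\Delta_\eps}.\label{main2}
\end{align}
In particular, for $0<\delta<M_2$, take $\eps^2=\delta/(4A_2)$ and
$T=\kappa^{-1}\log(4A_1M_2/\delta)$. If
\begin{equation}\label{count}
N\ge\frac1b\log\frac{16M_4}{\delta^2}
\qquad\text{and}\qquad
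\alpha\ge\frac1{\Delta_\eps}\log\frac{16C_*M_4}{\delta^2},
\end{equation}
then
\begin{equation}\label{goal}
\E\Big[\min_{t\in[0,T]}\CW_2^2(\hr_t,\delta_{v^*})\Big]<\delta .
\end{equation}
Condition~\eqref{old} implies Assumption~\ref{A2}, and under~\eqref{old} one can
take
\begin{equation}\label{oldconst}
A_1=1,\qquad\kappa=\chi,\qquad
A_2=\frac1\chi\Big(\sigma_1^2+\frac{\mu(\lambda_1-\sigma_1^2)^2}{\lambda_2}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Inequality~\eqref{goal} is the conclusion of~\cite[Theorem~3.1]{Z}. Under the
hypotheses of that theorem, our $T$ is half of its horizon $T^*$. Those
hypotheses include a local H\"older error bound and a local Lipschitz bound, so
$1/\Delta_\eps$ and $1/r_\eps$ can be bounded by polynomials in $d$ and
$1/\eps$. If the constants and moments of the problem are polynomial in $d$,
then~\eqref{count} is met by
\[
N=\exp\big(\mathrm{poly}(d,1/\delta)\big)\big/\rho_0\big(B^\infty_{r_\eps/2}(0)\big).
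\]
The count in~\cite{Z} is doubly exponential in $d$ and also depends on $\alpha$.
In addition, \eqref{main1} and~\eqref{main2} control the error at each fixed
time.
\end{remark}

We next give explicit parameter ranges for Assumption~\ref{A2}. At infinity we
use the condition
\begin{equation}\label{far}
\limsup_{|v|\to\infty}|P(v)|/|v|\le1 .
\end{equation}
By Lemma~\ref{infinity}, it holds automatically if $\CE$ grows subquadratically
or superquadratically. This covers every growth exponent $l\ne2$
in~\cite[Assumption~1]{Z}.

\begin{proposition}\label{decouple}
Let Assumption~\ref{A1} and~\eqref{far} hold, let $\mu L_f<1$, and let
$\nabla f$ be differentiable at $v^*$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\nabla^2f(v^*)\succeq0$, in which case put $\vartheta=1$;
\item[(b)] $\prox$ has one-sided directional derivatives at
$v^*-\mu\nabla f(v^*)$, in which case put $\vartheta=(1-\mu L_f)/(1+\mu L_f)$.
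\end{itemize}
Then Assumption~\ref{A2} holds for all $\lambda_1,\lambda_2>0$ and all noise
levels with
\begin{equation}\label{new}
0<\sigma_1^2<2\vartheta\lambda_1,\qquad 0<\sigma_2^2\le\vartheta\mu\lambda_2 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:decouple}.
\end{proof}

Case (a) always applies when $g=0$. Case (b) applies to every semialgebraic
convex $g$, because the difference quotients of $\prox$ along a ray are then
bounded semialgebraic functions of one variable. Examples are the $\ell_1$ norm,
total variation and the nuclear norm. In particular, the one-bit sparse recovery
objective of~\cite{Z} is covered whenever its minimizer is unique. No positive
curvature at $v^*$ is needed.

The constant $2$ in~\eqref{new} cannot be increased, for any $\lambda_2$.

\begin{proposition}\label{sharp}
Let Assumption~\ref{A1} hold, let $\CE(v)=o(|v|^2)$ at infinity, and let
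$\sigma_1^2>2\lambda_1$. There is $M_*$ such that, whenever
$v^*\in\supp\rho_0$, $M_4<\infty$ and $M_2>M_*$,
\[
\liminf_{\alpha,N\to\infty}\E\Big[\min_{t\in[0,T]}W_t\Big]\ge M_2
\qquad\text{for every }T>0 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Long-time Behavior of the Particle System}
In the next two theorems we assume that, for some $l,c_l,C_l>0$,
\begin{equation}\label{coercive}
\CE(v)\ge c_l|v|^l-C_l\qquad\text{for all }v .
\end{equation}
The first one uses the proximal gradient flow
\begin{equation}\label{flow}
\dot y=-\lambda_2G(y)
\end{equation}
to bring particles to $v^*$ again and again.

\begin{theorem}\label{persist}
Let Assumptions~\ref{A1} and~\ref{A2} and~\eqref{coercive} hold, and let
$M_2<\infty$. Suppose that $v^*$ is an isolated zero of $G$, and that some
solution of~\eqref{flow} starting in $\supp\rho_0$ converges to $v^*$. For every
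$\eps>0$ there are $\alpha_0,c,C>0$ such that, for all $\alpha\ge\alpha_0$ and
$N\ge1$, some stopping time $\tau$ satisfies
\[
\P(\tau\le t)\le(1+2t)e^{-cN},\qquad
\E[|V^i_t|^2\ind_{\tau>t}]\le Ce^{-\kappa t}+A_2\eps^2
\]
for all $t\ge0$ and all $i$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:persist}.
\end{proof}

\begin{remark}
Suppose that~\cite[Assumption~1]{Z} also holds, with $0<l\le s+1$, and that
$\rho_0$ has moments of all orders. By~\cite[Theorem~3.5]{Z}, $V^1_t$ converges
in $L^2$ to the mean-field process as $N\to\infty$, for fixed $t$ and $\alpha$.
By Fatou's lemma, the mean-field law then satisfies
$\CW_2^2(\rho_t,\delta_{v^*})\le Ce^{-\kappa t}+A_2\eps^2$ for \emph{all}
$t\ge0$. The estimate in~\cite[Theorem~3.6]{Z} stops when the tolerance is first
reached.
\end{remark}

The second theorem removes the error floor when the proximal force is strong. It
assumes that, for some positive definite $Q$ and some $\gamma,r_0>0$,
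\begin{equation}\label{restoring}
\langle Qv,G(v)\rangle\ge\gamma|v|_Q^2\qquad\text{whenever }|v|_Q\le r_0 .
\end{equation}
By Lemma~\ref{local}, this holds in case (b) of Proposition~\ref{decouple} as
soon as $\CE(v)\ge c|v|^2$ near $v^*$ for some $c>0$.

\begin{theorem}\label{exact}
Let Assumption~\ref{A1}, \eqref{far}, \eqref{coercive} and~\eqref{restoring}
hold. Fix $\lambda_1,\sigma_1,\sigma_2>0$ with $\sigma_1^2<2\lambda_1$. There
are a neighborhood $U$ of $v^*$, depending only on $f,g,\mu$, and a constant
$C_0$, independent of $\rho_0,N,\alpha,\lambda_2$, with the following property.
Suppose that $M_4<\infty$, $\beta:=\rho_0(U)>0$, and
\[
\alpha\ge C_0\log(8/\beta),\qquad\lambda_2\ge C_0\alpha .
\]
Then for every $N\ge1$ there is an event $\Omega_N$ with
\[
\P(\Omega_N)\ge1-e^{-\beta N/4}
\]
on which every particle converges to $v^*$ exponentially fast. Moreover,
$\E[W_t\ind_{\Omega_N}]\le Ce^{-ct}$ for all $t\ge0$, with $c,C>0$ independent
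of $N$. Consequently, \eqref{goal} holds whenever
\[
N>\frac8\beta\log\frac{2\sqrt{M_4}}{\delta}
\qquad\text{and}\qquad
T\ge\frac1c\log\frac{2C}{\delta}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{remark}
No parameter of the dynamics other than $N$ depends on $\delta$ here, and the
count has the optimal worst-case order. To see this, let $\bar v\ne v^*$ be a
zero of $G$, and let $\rho_0=\beta\delta_{v^*}+(1-\beta)\delta_{\bar v}$ with
$\beta\le1/2$. With probability $(1-\beta)^N\ge e^{-2\beta N}$, all particles
start at $\bar v$ and never move. So~\eqref{goal} forces
$N\ge(2\beta)^{-1}\log(|\bar v|^2/\delta)$, whatever the other parameters are.
\end{remark}

\begin{remark}
Outside the range~\eqref{old}, the decay rates in time include the escape from
local wells. Our bounds on them can be exponentially small in
$d\lambda_2/\sigma_1^2$. Proposition~\ref{decouple} and Proposition~\ref{sharp}
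leave the range $2\vartheta\lambda_1\le\sigma_1^2\le2\lambda_1$ undecided. Like
\cite[Theorem~3.1]{Z}, our results concern continuous time and finite-valued
$g$.
\end{remark}

Theorem~\ref{main} rests on two estimates. The swarm contracts while the
consensus point is accurate, and during that time enough particles remain near
$v^*$ to keep it accurate.

\subsection{Contraction of the Swarm}
\begin{proposition}\label{lyap}
Under Assumptions~\ref{A1} and~\ref{A2}, there are $\Phi\in C^2(\R^d)$ and
$A_1,A_2,\kappa>0$ such that, for all $v,m\in\R^d$,
\begin{equation}\label{iss}
|v|^2\le\Phi(v)\le A_1|v|^2,\qquad\CL_m\Phi\le-\kappa\Phi+\kappa A_2|m|^2 .
\end{equation}
Condition~\eqref{old} implies Assumption~\ref{A2} and allows the
choice~\eqref{oldconst}.

Let $\varrho$ be a deterministic step function, and let $\tau$ be a stopping
time with $|m_s|\le\varrho(s)$ for $s<\tau$. Put
\[
h(t)=A_1M_2e^{-\kappa t}+\kappa A_2\int_0^te^{-\kappa(t-s)}\varrho(s)^2\,ds .
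\]
Then, for all $t,z\ge0$,
\begin{equation}\label{moments}
\E[|V^i_t|^2\ind_{\tau>t}]\le h(t),\qquad
\E\Big[\ind_{\tau>t}\prod_{i=1}^N(1+z|V^i_t|^2)\Big]\le(1+zh(t))^N .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lyap}.
\end{proof}

\subsection{Retention of Particles}
\begin{proposition}\label{mass}
Let $t_0\ge0$ and $T,r,R>0$. Let $\theta\in[t_0,t_0+T]$ be a stopping time such
that $|m_t|\le R$ for $t_0\le t<\theta$. Let $y$ be a deterministic solution
of~\eqref{flow} with $|y|\le R$, and put
\[
r_t=re^{-\gamma_0(t_0+T-t)},\qquad\gamma_0=\lambda_2K\sqrt d .
\]
Let $n_t$ be the number of particles in $B^\infty_{r_t}(y_t)$ at time $t$. Let
$n'$ be the number in $B':=B^\infty_{r_{t_0}/2}(y_{t_0})$ at time $t_0$. Then
\begin{equation}\label{mass1}
\E[e^{-n_\theta}\mid\CF_{t_0}]\le(1-q)^{n'},\qquad q=\tfrac12e^{-d-\omega T},
\end{equation}
where $\omega$ depends only on $d,T,r,R,K$ and the $\lambda_j,\sigma_j$. If
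$t_0=0$, then
\begin{equation}\label{mass2}
\P(n_\theta\le bN)\le e^{-bN},\qquad b=\tfrac12q\rho_0(B').
\end{equation}
For $y\equiv0$, $r=r_\eps$ and $R=\eps$, the same statements hold with
$\gamma_0=0$ and $\omega=\omega_\eps$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mass}.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{lyap} with $\varrho\equiv\eps$ gives~\eqref{main1} and the
assertions about~\eqref{old}.

Put $\theta=\tau\wedge T$. By~\eqref{iss}, It\^o's formula and Fatou's lemma,
\begin{equation}\label{stopped}
\E W_\theta\le A_1M_2+\kappa A_2\eps^2T .
\end{equation}
Let $n_\theta$ count the particles in $B^\infty_{r_\eps}(0)$ at time $\theta$.
By~\eqref{mass2}, $\P(n_\theta\le bN)\le e^{-bN}$. On the event
$\{\tau\le T,\ n_\theta>bN\}$, Lemma~\ref{laplace} with $E=\Delta_\eps/2$ gives
\[
\eps\le|m_\theta|\le\frac\eps2+\frac1be^{-\alpha\Delta_\eps/2}W_\theta^{1/2}.
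\]
Hence $W_\theta\ge\frac14\eps^2b^2e^{\alpha\Delta_\eps}$ on that event. Markov's
inequality and~\eqref{stopped} prove~\eqref{main2}.

Under~\eqref{count}, we have $\P(\tau\le T)\le\delta^2/(8M_4)$. Since
$\E W_0^2\le M_4$,
\[
\E\Big[\min_{t\le T}W_t\Big]
\le\E[W_T\ind_{\tau>T}]+\E[W_0\ind_{\tau\le T}]
\le\frac\delta2+\sqrt{M_4\,\P(\tau\le T)}<\delta.\qedhere
\]
\end{proof}

\appendix
\section*{Appendix}
Appendices~\ref{app:laplace} and~\ref{app:residual} contain deterministic
lemmas. The later sections prove the statements of Section~\ref{sec:theory}.

\section{Technical Lemma on the Consensus Point}\label{app:laplace}
For an empirical measure $\hr$, put $\pi=e^{-\alpha\CE}/\hr(e^{-\alpha\CE})$.
Then $\hr(\pi)=1$, and the consensus point is $m=\hr(v\pi)$.

\begin{lemma}\label{laplace}
Let $E,b>0$. If $\hr(\{\CE\le E\})\ge b$, then
\[
|m|\le\sup\{|v|:\CE(v)<2E\}
+b^{-1}\hr\big(|v|e^{-\alpha\CE/2}\ind_{\CE\ge2E}\big).
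\]
Under~\eqref{coercive}, the last term tends to zero as $\alpha\to\infty$,
uniformly in $\hr$.
\end{lemma}
\begin{proof}
We have $\hr(e^{-\alpha\CE})\ge be^{-\alpha E}$, so
$\pi\le b^{-1}e^{-\alpha\CE/2}$ on $\{\CE\ge2E\}$. Split $\hr(|v|\pi)$ over this
set and its complement. For $\alpha\ge1$, the last term is at most
$b^{-1}e^{-(\alpha-1)E}\sup_v|v|e^{-\CE(v)/2}$, and the supremum is finite
under~\eqref{coercive}.
\end{proof}

\section{Technical Lemmas on the Proximal Force}\label{app:residual}
Assumption~\ref{A1} is in force. For $s\in\nabla f(v)+\partial g(v)$, it gives
\begin{equation}\label{weak}
\CE(z)\ge\CE(v)+\langle s,z-v\rangle-\tfrac{L_f}2|z-v|^2\qquad\text{for all }z .
\end{equation}

\begin{lemma}\label{infinity}
Each of the following conditions, as $|v|\to\infty$, implies~\eqref{far}:
\begin{itemize}
\item[(i)] $\CE(v)=o(|v|^2)$, in which case $G(v)=o(|v|)$;
\item[(ii)] $\CE(v)/|v|^2\to\infty$;
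\item[(iii)] $\nabla f(v)-\nabla f_0(v)=o(|v|)$ for a convex $f_0$ with
$(2/\mu)$-Lipschitz gradient.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $s\in\nabla f(v)+\partial g(v)$. Then
$v=\prox(v-\mu\nabla f(v)+\mu s)$, so $|G(v)|\le|s|$. If $s\neq0$,
use~\eqref{weak} with $z=v+\eta|v|s/|s|$ and $0<\eta<1$. Since $\CE(v)\ge0$,
\[
\eta|v||s|\le o(|v|^2)+L_f\eta^2|v|^2/2 .
\]
Let $|v|\to\infty$ and then $\eta\to0$.

(ii) Here $g(v)/|v|^2\to\infty$. The definition of the proximal map gives
\[
g(P(v))\le g(0)+|v-\mu\nabla f(v)|^2/(2\mu)\le C(1+|v|^2).
\]
Hence $P(v)=o(|v|)$.

(iii) Both $\prox$ and $I-\mu\nabla f_0$ are nonexpansive, so
$|P(v)|\le|v|+o(|v|)$.
\end{proof}

The next lemma shows that minimality alone makes the proximal force point
inward, to first order, in a suitable metric.

\begin{lemma}\label{local}
Let $\mu L_f<1$, let $\nabla f$ be differentiable at $0$, and let $\prox$ have
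one-sided directional derivatives at $-\mu\nabla f(0)$. Put
$Q=I-\mu\nabla^2f(0)$. If $c\ge0$ and $\CE(v)\ge c|v|^2$ near $0$, then
\[
\langle Qv,G(v)\rangle\ge\mu|G(v)|_Q^2+2c|P(v)|^2-o(|v|^2)
\qquad\text{as }v\to0 .
\]
If $c>0$, then~\eqref{restoring} holds.
\end{lemma}
\begin{proof}
The matrix $Q$ is symmetric, with spectrum in $[1-\mu L_f,1+\mu L_f]$. Fix
$x\in\R^d$. As $t\downarrow0$,
\[
tx-\mu\nabla f(tx)=-\mu\nabla f(0)+tQx+o(t).
\]
Since $\prox$ is Lipschitz, there is $y$ such that
\[
y_t:=P(tx)=ty+o(t),\qquad G(tx)=th+o(t),\qquad h:=(x-y)/\mu .
\]
By~\eqref{subgrad}, the vector $s_t=G(tx)-\nabla f(tx)+\nabla f(y_t)$ belongs to
$\nabla f(y_t)+\partial g(y_t)$. Its expansion is $s_t=tQh+o(t)$.

Fix $\eta\in(0,1)$. Inequality~\eqref{weak} with $v=y_t$ and $z=y_{\eta t}$
gives
\[
\CE(y_t)-\CE(y_{\eta t})
\le t^2\Big((1-\eta)\langle Qh,y\rangle+\tfrac{L_f}2(1-\eta)^2|y|^2+o(1)\Big).
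\]
Sum over $t,\eta t,\eta^2t,\dots$ and use $\CE(y_{\eta^jt})\to0$. For small $t$
we obtain
\[
c|y_t|^2\le\CE(y_t)
\le\frac{t^2}{1+\eta}\Big(\langle Qh,y\rangle+\tfrac{L_f}2(1-\eta)|y|^2+o(1)\Big).
\]
Divide by $t^2$, let $t\downarrow0$, and then let $\eta\uparrow1$. This yields
$\langle Qh,y\rangle\ge2c|y|^2$, that is,
\[
\langle Qx,h\rangle\ge\mu|h|_Q^2+2c|y|^2 .
\]
The maps $x\mapsto G(tx)/t$ are $K$-Lipschitz, so they converge uniformly on the
unit sphere. This proves the first claim. The second follows from
$v=P(v)+\mu G(v)$.
\end{proof}

\section{Proof of Proposition~\ref{decouple}}\label{app:decouple}
The identity $2\mu\langle v,G(v)\rangle=|v|^2-|P(v)|^2+\mu^2|G(v)|^2$
and~\eqref{LQ} give
\begin{equation}\label{LI}
\CL_0|v|^2=-(2\lambda_1-\sigma_1^2)|v|^2
-\frac{\lambda_2}\mu\big(|v|^2-|P(v)|^2\big)
-(\mu\lambda_2-\sigma_2^2)|G(v)|^2 .
\end{equation}
Together with~\eqref{far} and~\eqref{new}, this proves the condition at
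infinity.

In case (a), as $v\to0$,
\[
|P(v)|\le|v-\mu(\nabla f(v)-\nabla f(0))|\le(1+o(1))|v| .
\]
So~\eqref{LI} also proves the condition at $0$, with $Q=I$.

In case (b), take $Q$ from Lemma~\ref{local}. For every $z$ we have
$\sum_kQ_{kk}z_k^2\le(1+\mu L_f)|z|^2\le|z|_Q^2/\vartheta$. By~\eqref{LQ} and
Lemma~\ref{local} with $c=0$,
\[
\CL_0|v|_Q^2\le-\Big(2\lambda_1-\frac{\sigma_1^2}\vartheta\Big)|v|_Q^2
-\Big(2\mu\lambda_2-\frac{\sigma_2^2}\vartheta\Big)|G(v)|_Q^2+o(|v|^2).
\]
Now apply~\eqref{new}.\qed

\section{Proof of Proposition~\ref{lyap}}\label{app:lyap}
\noindent\textbf{Construction of $\Phi$.}
Rescale $Q$ so that $Q\preceq I$, and set
\[
\Lambda(v)=|v|_Q^2+\zeta(|v|)\big(|v|^2-|v|_Q^2\big).
\]
This function is smooth and lies between $|v|_Q^2$ and $|v|^2$. Since
$\zeta'\ge0$, we have $\langle v,\nabla\Lambda\rangle\ge2\Lambda$. Hence
$\Gamma_0\Lambda\ge4\sigma_1^2\Lambda^2/d$ by~\eqref{elliptic}. By
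Assumption~\ref{A2} and compactness, there are $c,C>0$ and $0<s_0<s_1$ such that
\[
\CL_0\Lambda\le-c\Lambda\ \text{ where }\Lambda\notin[s_0,s_1],\qquad
\CL_0\Lambda\le C\Lambda\ \text{ everywhere}.
\]
Choose a continuous $\eta\ge0$ with compact support in $(0,\infty)$ that equals
$d(C+c)/(2\sigma_1^2)$ on $[s_0,s_1]$. Define $\psi$ by
\[
\psi(0)=0,\qquad\psi'(s)=\exp\Big(-\int_0^s\frac{\eta(x)}x\,dx\Big).
\]
Then $\psi'$ decreases from $1$ to a constant $a>0$. Put $\Phi=\psi(\Lambda)$.
We have $a\Lambda\le\Phi\le\Lambda$ and
\[
\CL_0\Phi=\psi'(\Lambda)\Big(\CL_0\Lambda-\frac{\eta(\Lambda)}{2\Lambda}\Gamma_0\Lambda\Big)
\le\psi'(\Lambda)\Big(\CL_0\Lambda-\frac{2\sigma_1^2}d\eta(\Lambda)\Lambda\Big)
\le-ca\Phi .
\]
Outside a compact set, $\Phi$ equals $a|v|^2$ plus a constant. So $\nabla^2\Phi$
is bounded, and $|\nabla\Phi(v)|\le C'|v|$. Therefore
\begin{equation}\label{perturb}
\CL_m\Phi-\CL_0\Phi=\lambda_1\langle m,\nabla\Phi\rangle
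+\frac{\sigma_1^2}2\sum_k(m_k^2-2m_kv_k)\partial_{kk}\Phi
\le C''(|m||v|+|m|^2).
\end{equation}
Young's inequality, followed by multiplication of $\Phi$ by a constant,
gives~\eqref{iss} with $\kappa=ca/2$.

\medskip\noindent\textbf{The case~\eqref{old}.}
From $|P(v)|\le(1+\mu L_f)|v|$ we get $\langle v,G(v)\rangle\ge-L_f|v|^2$. With
$|G(v)|\le K|v|$, formula~\eqref{LQ} gives
$\CL_0|v|^2\le-(\chi+\lambda_2/\mu)|v|^2$. This implies Assumption~\ref{A2}. For
$\Phi=|v|^2$, the difference in~\eqref{perturb} is
\[
2(\lambda_1-\sigma_1^2)\langle v,m\rangle+\sigma_1^2|m|^2
\le\frac{\lambda_2}\mu|v|^2+\chi A_2|m|^2,
\]
with $A_2$ as in~\eqref{oldconst}.

\medskip\noindent\textbf{Moment bounds.}
Fix $t$. For $s\le t$ put
\[
Y(s,v)=e^{-\kappa(t-s)}\Phi(v)+\kappa A_2\int_s^te^{-\kappa(t-x)}\varrho(x)^2\,dx .
\]
By~\eqref{iss}, $(\partial_s+\CL_{m_s})Y\le0$ for almost every $s<\tau\wedge t$.
Also $Y(t,v)\ge|v|^2$ and $\rho_0(Y(0,\cdot))\le h(t)$. Apply the product
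principle to $Y$ and to $1+zY$. Since the initial positions are independent,
\eqref{moments} follows.\qed

\section{Proof of Proposition~\ref{mass}}\label{app:mass}
Fix $i$ and let $Z=(V^i_t-y_t)/r_t$. The coordinate $Z_k$ has quadratic
variation rate $\tilde a_k=a_k/r_t^2$ and drift
\[
F_k=-\frac{\lambda_1(V^i_t-m_t)_k+\lambda_2\big(G_k(V_t^i)-G_k(y_t)\big)}{r_t}
-\gamma_0Z_k .
\]
Distinct coordinates have zero covariation. For $Z\in(-1,1)^d$ we have
\begin{equation}\label{driftdom}
Z_kF_k\le|Z_k|\Big(\Theta\sqrt{\tilde a_k}+\gamma_0(1-|Z_k|)\Big).
\end{equation}
If $\gamma_0=\lambda_2K\sqrt d$, this follows from
$\lambda_2|G_k(V^i_t)-G_k(y_t)|\le\gamma_0r_t$. If $y\equiv0$ and $\gamma_0=0$,
it follows from Cauchy--Schwarz.

Let $\varphi(x)=(1-x^2)_+^3$ and $\phi(Z)=\prod_k\varphi(Z_k)$. Both are $C^2$.
For $Z\in(-1,1)^d$ put $\xi_k=|Z_k|/(1-Z_k^2)$, and note that
$(1-Z_k^2)^{-1}\le1+\xi_k^2$. By~\eqref{driftdom},
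\begin{align*}
\frac{F_k\varphi'(Z_k)+\frac12\tilde a_k\varphi''(Z_k)}{\varphi(Z_k)}
&=-\frac{6Z_kF_k}{1-Z_k^2}+\tilde a_k\Big(12\xi_k^2-\frac3{1-Z_k^2}\Big)\\
&\ge-6\Theta\xi_k\sqrt{\tilde a_k}-6\gamma_0+9\tilde a_k\xi_k^2-3\tilde a_k\\
&\ge-\Theta^2-6\gamma_0-3\tilde a_k .
\end{align*}
Before time $\theta$ and inside the cube, the sum
$d(\Theta^2+6\gamma_0)+3\sum_k\tilde a_k$ is bounded by a constant $\omega$ of
the stated kind. For the fixed cube $B^\infty_{r_\eps}(0)$ with $R=\eps$,
\[
\sum_k\tilde a_k\le2\sigma_1^2d+2\sigma_1^2\eps^2/r_\eps^2+\sigma_2^2K^2d,
\]
so $\omega=\omega_\eps$ works. Outside the open cube, $\phi$ vanishes together
with its first two derivatives. Thus the drift of $\phi(Z)$ is at least
$-\omega\phi(Z)$ before time $\theta$.

It follows that $u^i_t=e^{-\omega(t_0+T-t)}\phi(Z)$ takes values in $[0,1]$ and
has nonnegative drift. By the product principle, $\Pi_t=\prod_i(1-u^i_t/2)$ is a
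bounded supermartingale up to $\theta$. Each factor is at least $1/2$, and it
equals $1$ for a particle outside the cube. Hence $\Pi_\theta\ge e^{-n_\theta}$.
On $[-\frac12,\frac12]^d$ we have $\phi\ge(27/64)^d\ge e^{-d}$, so
$\Pi_{t_0}\le(1-q)^{n'}$. This proves~\eqref{mass1}.

If $t_0=0$, then $n'$ is binomial, and
$\E e^{-n_\theta}\le(1-q\rho_0(B'))^N\le e^{-2bN}$. Markov's inequality
gives~\eqref{mass2}.\qed

\section{Proof of Proposition~\ref{sharp}}\label{app:sharp}
By Lemma~\ref{infinity}, $G(v)=o(|v|)$ at infinity. So there are $c,C,M_*>0$
such that, for $|m|\le1$,
\[
\CL_m|v|^2\ge c(|v|^2-M_*),\qquad\CL_m(1+|v|^4)\le C(1+|v|^4).
\]
Let $\tau=\inf\{t:|m_t|\ge1\}$. The second inequality bounds
$\E|V^i_{t\wedge\tau}|^4$ on $[0,T]$, uniformly in $\alpha$ and $N$. The proof
of~\eqref{main2} used Assumption~\ref{A2} only to bound $\E W_{\tau\wedge T}$.
Therefore $\P(\tau\le T)\to0$ as $\alpha,N\to\infty$. The fourth moment bound
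also shows that the martingale part $\mathcal M$ of $W_{t\wedge\tau}$ satisfies
$\E\langle\mathcal M\rangle_T=O(1/N)$.

Fix $0<\eta<(M_2-M_*)/2$. By Doob's inequality and the law of large numbers,
with probability tending to one,
\[
\tau>T,\qquad W_0>M_2-\eta,\qquad\sup_{t\le T}|\mathcal M_t|<\eta .
\]
On this event, the drift of $W$ is nonnegative until $W$ first reaches
$M_2-2\eta$. Up to and including that time,
$W_t\ge W_0+\mathcal M_t>M_2-2\eta$. So this level is not reached in $[0,T]$.
Let $\eta\downarrow0$.\qed

\section{Proof of Theorem~\ref{persist}}\label{app:persist}
\noindent\textbf{The flow near $v^*$.}
By convexity of $g$ and~\eqref{subgrad}, the directional derivative of $\CE$
satisfies
\[
\CE'(v;P(v)-v)\le\langle\nabla f(v),P(v)-v\rangle+g(P(v))-g(v)\le-\mu|G(v)|^2 .
\]
Hence $\frac d{dt}\CE(y_t)\le-\lambda_2|G(y_t)|^2$ almost everywhere
along~\eqref{flow}. By Assumption~\ref{A1}, a sufficiently low sublevel set
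$\CK$ of $\CE$ is a compact neighborhood of $0$ that contains no other zero of
$G$. It is invariant under the flow. For each $E>0$, the function $|G|$ is
bounded away from zero on $\CK\cap\{\CE\ge E\}$. Therefore the flow converges to
$0$ uniformly on $\CK$.

\medskip\noindent\textbf{Definition of $\tau$.}
Fix $r_1>0$ with $\{|v|\le r_1\}\subset\CK$. After decreasing $\eps$, we may
assume that $A_2\eps^2\le r_1^2/16$. Put $r=r_\eps/2$. Let $y^0$ be the
trajectory in the statement, and let $\mathcal Y$ consist of $y^0$ and all
trajectories starting in $\CK$.

Choose an integer $T_0\ge1$ such that $y_t\in B^\infty_r(0)$ for all
$y\in\mathcal Y$ and $t\ge T_0$. For such $y$ and $t$, we have
$\CE\le\Delta_\eps/2$ on $B_r^\infty(y_t)$. Let $E_0>0$ bound $\CE$ on
$\bigcup_{t\ge0}B^\infty_r(y^0_t)$. Let $R$ bound all trajectories in
$\mathcal Y$, and also satisfy $R\ge\sup\{|v|:\CE(v)<2E_0\}+\eps$. Define
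\[
\varrho(t)=R\ind_{t<T_0}+\eps\ind_{t\ge T_0},\qquad
\tau=\inf\{t\ge0:|m_t|\ge\varrho(t)\}.
\]
By right continuity, $|m_\tau|\ge\varrho(\tau)$ when $\tau<\infty$. The function
$h$ of Proposition~\ref{lyap} satisfies
\[
h(t)\le(A_1M_2+A_2R^2e^{\kappa T_0})e^{-\kappa t}+A_2\eps^2 .
\]
This proves the moment bound of the theorem.

\medskip\noindent\textbf{Half of the swarm lies in $\CK$.}
Choose an integer $j_0\ge1$ with $h(t)\le r_1^2/8$ for $t\ge j_0$.
Apply~\eqref{moments} with $z=8/r_1^2$. If at least half of the particles lie
outside $\CK$, the product there is at least $3^N$. Thus
\begin{equation}\label{half}
\P\big(\tau>j,\ \hr_j(\CK)<\tfrac12\big)\le(2/3)^N\qquad\text{for }j\ge j_0 .
\end{equation}

\medskip\noindent\textbf{The initial interval.}
Apply~\eqref{mass2} along $y^0$, with $T=j_0+T_0$ and $\theta=\tau\wedge T$.
Since $y^0_0\in\supp\rho_0$, there is $b_0>0$, independent of $\alpha$ and $N$,
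such that $\P(n_\theta\le b_0N)\le e^{-b_0N}$.

Suppose that $\tau\le T$ and $n_\theta>b_0N$. At time $\tau$, a fraction $b_0$
of the particles has $\CE\le E_0$. If $\tau\ge T_0$, these particles also have
$\CE\le\Delta_\eps/2$. For large $\alpha$, Lemma~\ref{laplace} then gives
$|m_\tau|<\varrho(\tau)$, a contradiction. Hence
\begin{equation}\label{early}
\P(\tau\le j_0+T_0)\le e^{-b_0N}.
\end{equation}

\medskip\noindent\textbf{Later intervals.}
Cover $\CK$ by $J$ cubes with centers in $\CK$ and half-side
$\frac r2e^{-\gamma_0(T_0+1)}$. Fix an integer $j\ge j_0$. On the
$\CF_j$-measurable event $\{\tau>j,\ \hr_j(\CK)\ge\frac12\}$, some cube contains
at least $N/(2J)$ particles. Partition the event according to the first such
cube. On each part apply~\eqref{mass1} with
\[
t_0=j,\qquad T=T_0+1,\qquad\theta=(\tau\vee j)\wedge(j+T_0+1),
\]
along the trajectory that leaves the center of that cube at time $j$. With
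$b_1=q/(4J)$, we obtain
\[
\P(n_\theta\le b_1N\mid\CF_j)\le e^{b_1N}(1-q)^{N/(2J)}\le e^{-b_1N}.
\]
The constant $b_1$ does not depend on $j$, $\alpha$ or $N$.

If $j+T_0<\tau\le j+T_0+1$ and $n_\theta>b_1N$, then a fraction $b_1$ of the
particles has $\CE\le\Delta_\eps/2$ at time $\tau$. For large $\alpha$,
Lemma~\ref{laplace} gives $|m_\tau|<\eps$, again a contradiction.
With~\eqref{half},
\[
\P(j+T_0<\tau\le j+T_0+1)\le(2/3)^N+e^{-b_1N}.
\]
At most $t$ of these intervals meet $[0,t]$. Summing and adding~\eqref{early}
proves the theorem with $c=\min\{b_0,b_1,\log\frac32\}$.\qed

\section{Proof of Theorem~\ref{exact}}\label{app:exact}
The proof uses a bounded Lyapunov function that behaves like a high power
$|v|_Q^p$ near $v^*$. The high power absorbs the ratios of the Gibbs weights,
and boundedness gives the exponential probability estimate.

\medskip\noindent\textbf{Choice of constants.}
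Write $\|\cdot\|=|\cdot|_Q$, and let
$\Delta=\inf\{\CE(v):\|v\|\ge r_0/4\}>0$. Choose $0<r\le r_0/4$ such that
$\CE\le\Delta/4$ on $\{\|v\|\le2r\}$. Put
\[
U=\{\|v\|\le r\},\qquad S=r_0/r\ge4,\qquad\xi=1/(3S^2),\qquad s=s(v)=\|v\|/r .
\]
For $v\ne0$ let $u=\log\|v\|$ and $z=\|m\|/\|v\|$. We have
$\nabla u=Qv/\|v\|^2$ and $\nabla^2u\preceq Q/\|v\|^2$. By~\eqref{elliptic} and
$|G(v)|\le K|v|$, there is $C_1$, independent of $\lambda_2$, such that
$|\langle Qv,G(v)\rangle|\le C_1\|v\|^2$ and
\begin{equation}\label{logbounds}
\begin{gathered}
\CL_mu\le-\lambda_2\frac{\langle Qv,G(v)\rangle}{\|v\|^2}+C_1(1+z^2),\\
\frac{\sigma_1^2}d(1-z)_+^2\le\Gamma_mu\le C_1(1+z^2).
\end{gathered}
\end{equation}
Define $p$ and $k>1$ by
\[
2C_1p=\tfrac14\gamma\lambda_2\xi^2,\qquad
\frac{(k-1)p\sigma_1^2}{8d}=(C_1+\gamma)\lambda_2 .
\]
Then $p$ is proportional to $\lambda_2$, and $k$ does not depend on $\lambda_2$.
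Let
\[
w(s)=\begin{cases}s,&s\le1,\\ s^{-1},&1\le s\le S,\\ S^{k-1}s^{-k},&s\ge S,\end{cases}
\qquad\Psi(v)=p\int_0^{s(v)}w(x)^p\,\frac{dx}x .
\]
We also write $w$ for $w(s(v))$. Then $\Psi=s^p$ for $s\le1$, $\Psi=2-s^{-p}$
for $1\le s\le S$, and $\Psi\le2$ everywhere.

Choose $C_0$ so large that the conditions on $\alpha$ and $\lambda_2$ imply
\begin{equation}\label{choices}
\begin{gathered}
p\ge\alpha\Delta\ge4\log(8/\beta),\qquad\sigma_2^2\le\mu\lambda_2,\\
se^{-\alpha\CE(v)/2}\le w\quad\text{whenever }\|v\|\ge r_0/4 .
\end{gathered}
\end{equation}
The last requirement can be met because, on that region, $s\ge1$,
$s/w\le s^{k+1}$, and $(\log s)/\CE(v)$ is bounded by~\eqref{coercive}. It
follows from~\eqref{choices} that $p>8$ and $2^{-p}\le\beta/8$.

As a function of $\|v\|^2$, $\Psi$ has a locally Lipschitz derivative and is
$C^2$ except at two points. By the It\^o--Tanaka and occupation times
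formulas~\cite[Chapter~VI]{RY}, It\^o's formula applies to $\Psi(V^i_t)$, with
left second derivatives used at those points.

\medskip\noindent\textbf{Drift of one particle.}
We claim that, for $\|m\|\le r_0/2$,
\begin{equation}\label{one}
\CL_m\Psi+\tfrac12\Gamma_m\Psi
\le\gamma\lambda_2p\Big(-\tfrac12w^p+\tfrac14\big(\xi\|m\|/r\big)^p\Big).
\end{equation}
At $v=0$ the left side vanishes. For $v\ne0$, the chain rule shows that it
equals $pw^pD$, where
\[
D=\CL_mu+\tfrac p2(j+w^p)\Gamma_mu
\]
and $j=1,-1,-k$ on the three ranges of $s$, respectively.

If $\|v\|\le r_0$, then $j+w^p\le2$. By~\eqref{restoring} and~\eqref{logbounds},
\[
D\le-\gamma\lambda_2+2C_1p(1+z^2)
=\gamma\lambda_2\Big(-1+\frac{\xi^2}4+\frac{(\xi z)^2}4\Big)
\le\gamma\lambda_2\Big(-\frac12+\frac{(\xi z)^p}4\Big).
\]
Since $wz\le sz=\|m\|/r$, this gives~\eqref{one}. If $\|v\|>r_0$, then
$z\le1/2$ and $j+w^p\le1-k$. Therefore
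\[
D\le C_1\lambda_2+2C_1-\frac{(k-1)p\sigma_1^2}{8d}
=2C_1-\gamma\lambda_2\le-\frac{\gamma\lambda_2}2,
\]
and~\eqref{one} holds here too.

\medskip\noindent\textbf{Control of the consensus point.}
Let
\[
\tau=\inf\{t\ge0:\hr_t(\Psi)\ge2-3\beta/8\},
\]
and consider a time $t<\tau$. At least a fraction $\beta/8$ of the particles has
$s\le2$. Otherwise we would have
$\hr_t(\Psi)\ge(1-\beta/8)(2-\beta/8)\ge2-3\beta/8$. Hence
\[
\hr_t(e^{-\alpha\CE})\ge\tfrac\beta8e^{-\alpha\Delta/4}\ge e^{-\alpha\Delta/2}.
\]
So the normalized weight satisfies $\pi\le e^{\alpha\Delta/2}\le2^p$ everywhere.

Where $\|v\|\ge r_0/4$, we have $\pi\le e^{-\alpha\CE/2}$, and thus
$\pi s\le w\le1$ by~\eqref{choices}. Where $\|v\|<r_0/4$, we have $s\le S/4$ and
$s\le S^2w$. Since $\|m_t\|/r\le\hr_t(\pi s)$, we first get
\[
\|m_t\|\le r_0/4+r\le r_0/2 .
\]
Next, Jensen's inequality for the probability measures $\pi\hr_t$ and $\hr_t$
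gives
\[
\frac{\|m_t\|}r\le S^2\hr_t(\pi w^p)^{1/p}+\hr_t(w^p)^{1/p}
\le(2S^2+1)\hr_t(w^p)^{1/p}\le\xi^{-1}\hr_t(w^p)^{1/p}.
\]
Averaging~\eqref{one} over the particles now yields
\begin{equation}\label{swarm}
\hr_t\big(\CL_{m_t}\Psi+\tfrac12\Gamma_{m_t}\Psi\big)
\le-\tfrac14\gamma\lambda_2p\,\hr_t(w^p)\qquad\text{for }t<\tau .
\end{equation}

\medskip\noindent\textbf{Failure probability.}
Distinct particles have zero covariation. So~\eqref{swarm} shows that
$\exp(N\hr_{t\wedge\tau}(\Psi))$ is a bounded supermartingale. Since $\Psi\le1$
on $U$ and $1-e^{-1}>5/8$, its initial expectation is at most
\[
\big(\beta e+(1-\beta)e^2\big)^N\le e^{N(2-5\beta/8)} .
\]
At a finite $\tau$, its value is at least $e^{N(2-3\beta/8)}$. Therefore
$\P(\tau<\infty)\le e^{-\beta N/4}$.

\medskip\noindent\textbf{Exponential decay.}
From now on, constants may depend on $\lambda_2$ and $M_2$, but not on $N$.
By~\eqref{far}, \eqref{LI}, \eqref{perturb} and~\eqref{choices}, there is
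$R_1\ge2$ such that $\CL_m|v|^2\le-c|v|^2$ for $|v|\ge R_1$ and
$\|m\|\le r_0/2$. Let $\Xi(v)=\zeta(|v|)|v|^2$. The function $w$ is bounded away
from zero on compact sets that avoid $0$, and $\Psi=w^p$ on $U$. Hence, for such
$m$,
\[
\CL_m\Xi\le-c|v|^2\ind_{|v|\ge R_1}+Cw^p,\qquad
\Psi+\Xi\le C\big(w^p+|v|^2\ind_{|v|\ge R_1}\big).
\]
Put $\Upsilon=\Psi+\eta\Xi$ with $\eta>0$ small. Together with~\eqref{swarm},
these bounds give $c'>0$ such that
\[
\hr_t(\CL_{m_t}\Upsilon)\le-c'\hr_t(\Upsilon)\qquad\text{for }t<\tau .
\]
So $e^{c'(t\wedge\tau)}\hr_{t\wedge\tau}(\Upsilon)$ is a nonnegative
supermartingale, with expectation at most $2+\eta M_2$. In particular, its paths
are almost surely bounded. Let $\Omega_N$ be the event that the path is bounded
and $\tau=\infty$.

We have $|v|^2\le C(\Upsilon+\Upsilon^{2/p})$. Jensen's inequality gives
\[
W_t\le C\big(\hr_t(\Upsilon)+\hr_t(\Upsilon)^{2/p}\big).
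\]
Thus every particle converges exponentially fast on $\Omega_N$. Taking
expectations and using Jensen's inequality again gives
$\E[W_t\ind_{\Omega_N}]\le Ce^{-2c't/p}$. Finally,
\[
\E\Big[\min_{t\le T}W_t\Big]
\le\E[W_T\ind_{\Omega_N}]+\E[W_0\ind_{\Omega_N^c}]
\le Ce^{-2c'T/p}+\sqrt{M_4}\,e^{-\beta N/8},
\]
which proves the last assertion.\qed

\end{document}
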